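# CONJUGATE PRIORS AND ADMISSIBLE PREDICTION OF INDEPENDENT POISSON OBSERVABLES

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Komaki (2004) on admissible predictive distributions for independent Poisson counts under the Kullback–Leibler loss. The improper prior for the sum of the means is approximated by gamma priors in which the shape varies together with the rate. The excess Bayes risk is then bounded by an explicit divergence between gamma distributions. The whole class of priors, including its boundary, is covered by one calculation. The accompanying dominance theorem is obtained from Taylor's formula.

**1. Introduction.** Let $x=(x_1,\dots,x_d)$ and $y=(y_1,\dots,y_d)$ consist of independent Poisson variables, $x_i$ with mean $a\lambda_i$ and $y_i$ with mean $b\lambda_i$. The constants $a,b>0$ are known and $\lambda=(\lambda_1,\dots,\lambda_d)$ is unknown. After observing $x$, we announce a probability distribution $q(y;x)$ for $y$. Its risk is

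$$r_q(\lambda)=E[D(p(y|\lambda),q(y;x))\,|\,\lambda],\qquad D(P,Q)=\int\log\frac{dP}{dQ}\,dP .$$

We call $q$ admissible if no predictive distribution has a risk that is nowhere larger and somewhere smaller.

Komaki (2004) studied the Bayesian predictive distributions $p_{\pi}(y|x)=\int p(y|\lambda)\,\pi(d\lambda|x)$ for the improper priors

$$\pi_{\alpha,\beta}(\lambda)\,d\lambda\propto\frac{\prod_i\lambda_i^{\beta_i-1}}{(\sum_i\lambda_i)^{\alpha}}\,d\lambda,\qquad \beta_i>0,\qquad \gamma:=\sum_i\beta_i-\alpha>0. \tag{1}$$

His main result (Theorem 3 there) is that they are admissible when $\gamma\le1$. He also showed (Theorem 4 there) that those with $\gamma>1$ are dominated. The boundary value $\gamma=1$ is of most interest, because it contains the shrinkage prior that improves on the Jeffreys prior.

The original admissibility proof applies the method of Blyth (1951) with the logarithmic cutoffs of Brown and Hwang (1982). The truncated priors have no convenient posteriors. The predictive risk is therefore written as an integral over time of estimation risks, and these are bounded by inequalities like those of Ghosh and Yang (1988). A separate theorem supplies continuity of the risk. The extension to Poisson processes by Komaki (2021) uses the convex-loss form of Blyth's method in place of continuity, but keeps the cutoffs and the integral representation.

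We use only conjugate priors. The usual choice multiplies (1) by $e^{-\delta\mu}$, where $\mu=\sum_i\lambda_i$, and it fails at $\gamma=1$. It succeeds if we also multiply by $\mu^{-\varepsilon}$ and let $\delta$ tend to zero much faster than $\varepsilon$. The posteriors then remain explicit, and neither cutoffs nor a passage to estimation is needed.

Apart from calculus, two standard inequalities are used [see, e.g., Kullback and Leibler (1951) and Cover and Thomas (2006)]. The *data processing inequality* states that $D(P,Q)$ does not increase when the same Markov kernel is applied to $P$ and $Q$. *Pinsker's inequality* states that $\sum_y|P(y)-Q(y)|\le\{2D(P,Q)\}^{1/2}$ for discrete distributions.

Section 2 proves admissibility, and Section 3 proves dominance. Section 4 explains why the shape has to vary and compares the arguments with earlier ones.

**2. Admissibility by conjugate approximation.** Replacing $\lambda$ by $a\lambda$ and $b$ by $b/a$ changes (1) only by a constant factor, so we assume $a=1$. Put

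$$\mu=\sum_i\lambda_i,\qquad w=\lambda/\mu,\qquad s=\sum_ix_i,\qquad k=\sum_iy_i .$$

Let $\mathrm{Ga}(t,c)$ be the gamma distribution with shape $t$ and rate $c$. Let $\mathrm{Di}_\beta$ be the Dirichlet distribution with parameter $\beta$, which is a point mass when $d=1$. For $\kappa>0$ and $\delta\ge0$, define

$$\Pi_{\kappa,\delta}(d\lambda)=\mu^{\kappa-1}e^{-\delta\mu}\,d\mu\;\mathrm{Di}_\beta(dw).$$

Since $d\lambda=\mu^{d-1}\,d\mu\,dw_1\cdots dw_{d-1}$, the prior (1) is proportional to $\Pi_{\gamma,0}$. We write $m_{\kappa,\delta}(x)=\int p(x|\lambda)\,\Pi_{\kappa,\delta}(d\lambda)$ for the marginal, and $p_{\kappa,\delta}(y|x)$ for the Bayesian predictive distribution. We begin with the conjugate formulas.

THEOREM 1. *The posterior of $(\mu,w)$ under $\Pi_{\kappa,\delta}$ is $\mathrm{Ga}(s+\kappa,1+\delta)\times\mathrm{Di}_{\beta+x}$. Moreover,*

$$m_{\kappa,\delta}(x)=\frac{\Gamma(s+\kappa)}{(1+\delta)^{s+\kappa}}\int\prod_i\frac{w_i^{x_i}}{x_i!}\,\mathrm{Di}_\beta(dw), \tag{2}$$

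$$p_{\kappa,\delta}(y|x)=\frac{\Gamma(s+k+\kappa)}{\Gamma(s+\kappa)}\,\theta_\delta^{\,s+\kappa}(1-\theta_\delta)^k\,M(x,y), \tag{3}$$

*where $\theta_\delta=(1+\delta)/(1+b+\delta)$ and*

$$M(x,y)=\frac{\Gamma(s+\sum_i\beta_i)}{\Gamma(s+k+\sum_i\beta_i)}\prod_i\frac{\Gamma(x_i+y_i+\beta_i)}{\Gamma(x_i+\beta_i)\,y_i!}.$$

PROOF. Multiplying the prior by $p(x|\lambda)=e^{-\mu}\mu^s\prod_i(w_i^{x_i}/x_i!)$ gives the posterior and (2). Integrating $p(y|\lambda)=e^{-b\mu}(b\mu)^k\prod_i(w_i^{y_i}/y_i!)$ against the posterior gives (3). □

The next theorem implies admissibility among all predictive distributions, whether or not zero means are allowed in the parameter space.

THEOREM 2. *Let $d\ge1$, $\beta_i>0$ for all $i$, and $0<\gamma\le1$. If $r_q(\lambda)\le r_{p_{\gamma,0}}(\lambda)$ for all $\lambda\in(0,\infty)^d$, then $q=p_{\gamma,0}$. In particular, the Bayesian predictive distribution based on $\pi_{\alpha,\beta}$ is admissible whenever $0<\sum_i\beta_i-\alpha\le1$.*

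PROOF. For $0<\varepsilon<\gamma$, take

$$\kappa=\gamma-\varepsilon,\qquad\delta=\varepsilon^{1/\varepsilon},$$

and define, for any predictive distribution $q$,

$$\Delta_\varepsilon(q)=\sum_xm_{\kappa,\delta}(x)\,D(p_{\kappa,\delta}(y|x),q(y;x)).$$

First, we recall why $\Delta_\varepsilon(q)$ is the excess Bayes risk [Aitchison (1975)]. Let $L(q)=\int E[-\log q(y;x)|\lambda]\,\Pi_{\kappa,\delta}(d\lambda)$. The integrand is nonnegative, so Tonelli's theorem gives

$$L(q)=\sum_xm_{\kappa,\delta}(x)\sum_yp_{\kappa,\delta}(y|x)\{-\log q(y;x)\}=L(p_{\kappa,\delta})+\Delta_\varepsilon(q).$$

For the particular choice $q(y;x)=2^{-k-d}$, the left-hand side is $(\log 2)\int(b\mu+d)\,\Pi_{\kappa,\delta}(d\lambda)<\infty$. Hence $L(p_{\kappa,\delta})$ is finite. Also, $E[-\log q(y;x)|\lambda]$ is the sum of $r_q(\lambda)$ and the finite entropy of $p(y|\lambda)$. Thus any $q$ as in the theorem satisfies $L(q)\le L(p_{\gamma,0})$, and therefore

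$$\Delta_\varepsilon(q)\le\Delta_\varepsilon(p_{\gamma,0}). \tag{4}$$

Second, we bound the right-hand side. For fixed $x$, both $p_{\kappa,\delta}(y|x)$ and $p_{\gamma,0}(y|x)$ arise by applying the kernel $\mu\mapsto\int p(y|\mu w)\,\mathrm{Di}_{\beta+x}(dw)$ to a gamma posterior. By the data processing inequality and Lemma 1 below,

$$\begin{aligned}D(p_{\kappa,\delta}(y|x),p_{\gamma,0}(y|x))&\le D(\mathrm{Ga}(s+\kappa,1+\delta),\mathrm{Ga}(s+\gamma,1))\\&\le\varepsilon\delta+\delta^2\,\frac{s+\kappa}{1+\delta}+\frac{\varepsilon^2}{\kappa^2(s+1)}.\end{aligned}$$

We sum this against $m_{\kappa,\delta}(x)$. The quantity $(s+\kappa)/(1+\delta)$ is the posterior mean of $\mu$, and $E[(s+1)^{-1}|\lambda]=(1-e^{-\mu})/\mu$. Hence

$$\sum_xm_{\kappa,\delta}(x)=\frac{\Gamma(\kappa)}{\delta^{\kappa}},\qquad\sum_xm_{\kappa,\delta}(x)\frac{s+\kappa}{1+\delta}=\frac{\kappa\,\Gamma(\kappa)}{\delta^{\kappa+1}},$$

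$$\sum_x\frac{m_{\kappa,\delta}(x)}{s+1}\le\int_0^\infty(1-e^{-\mu})\mu^{\kappa-2}\,d\mu=\frac{\Gamma(\kappa)}{1-\kappa}.$$

The assumption $\gamma\le1$ gives $1-\kappa\ge\varepsilon$, and so $\delta^{1-\kappa}\le\delta^\varepsilon=\varepsilon$. Consequently,

$$\Delta_\varepsilon(p_{\gamma,0})\le\Gamma(\kappa)\left\{\gamma\,\delta^{1-\kappa}+\frac{\varepsilon^2}{\kappa^2(1-\kappa)}\right\}\le\Gamma(\kappa)(1+\kappa^{-2})\,\varepsilon. \tag{5}$$

Finally, fix $x$ and let $\varepsilon\to0$. Then $\kappa\to\gamma$ and $\delta\to0$, so $m_{\kappa,\delta}(x)\to m_{\gamma,0}(x)>0$ by (2). By (4) and (5), the divergences from $p_{\kappa,\delta}(y|x)$ to $q(y;x)$ and to $p_{\gamma,0}(y|x)$ both tend to zero. Pinsker's inequality shows that $p_{\kappa,\delta}(y|x)$ converges to each of them, so $q(y;x)=p_{\gamma,0}(y|x)$. □

LEMMA 1. *For $0<\kappa<1$, $\varepsilon,\delta>0$ and $s=0,1,2,\dots$,*

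$$D(\mathrm{Ga}(s+\kappa,1+\delta),\mathrm{Ga}(s+\kappa+\varepsilon,1))\le\varepsilon\delta+\delta^2\,\frac{s+\kappa}{1+\delta}+\frac{\varepsilon^2}{\kappa^2(s+1)}.$$

This is a direct computation, carried out in the Appendix.

**3. Improving on the Jeffreys prior.** We now show that the range of $\gamma$ in Theorem 2 cannot be enlarged. The second assertion below is Theorem 4 of Komaki (2004), and the first is a stronger form of it. The vector $\beta$ is the same for both predictive distributions.

THEOREM 3. *Let $\gamma>1$. For every $\lambda\in[0,\infty)^d$,*

$$E\left[\frac{p_{\gamma,0}(y|x)}{p_{1,0}(y|x)}\,\middle|\,\lambda\right]<1\qquad\text{and}\qquad r_{p_{1,0}}(\lambda)<r_{p_{\gamma,0}}(\lambda).$$

PROOF. Put $n=s+k$ and $\theta=\theta_0=1/(1+b)$. By (3),

$$\rho:=\frac{p_{\gamma,0}(y|x)}{p_{1,0}(y|x)}=\frac{\Gamma(n+\gamma)\,(n-k)!}{\Gamma(n-k+\gamma)\,n!}\,\theta^{\gamma-1}.$$

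Given $n$, the count $k$ is binomial with $n$ trials and success probability $1-\theta$, whatever the value of $\lambda$. By Lemma 2 below,

$$E[\rho\,|\,n]=\sum_{k=0}^n\frac{\Gamma(n+\gamma)}{k!\,\Gamma(n-k+\gamma)}\,\theta^{n-k+\gamma-1}(1-\theta)^k<1,$$

which proves the first assertion. Formula (3) also shows that $|\log p_{\gamma,0}|$ and $|\log p_{1,0}|$ are bounded by a constant multiple of $(1+n)^2$. Both risks are therefore finite, and

$$r_{p_{1,0}}(\lambda)-r_{p_{\gamma,0}}(\lambda)=E[\log\rho\,|\,\lambda]\le E[\rho\,|\,\lambda]-1<0.\qquad\square$$

LEMMA 2. *For $\gamma>1$, $0<\theta<1$ and $n=0,1,2,\dots$,*

$$\sum_{k=0}^n\frac{\Gamma(n+\gamma)}{k!\,\Gamma(n-k+\gamma)}\,\theta^{n-k+\gamma-1}(1-\theta)^k<1 .$$

See the Appendix for the proof.

The Jeffreys prior $\pi_{\mathrm J}$ is (1) with $\beta=(1/2,\dots,1/2)$ and $\alpha=0$. Komaki's shrinkage prior $\pi_{\mathrm S}$ has the same $\beta$ and $\alpha=d/2-1$.

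COROLLARY 1. *The predictive distribution $p_{\pi_{\mathrm J}}$ is admissible if and only if $d\le2$. For $d\ge3$ it is dominated by $p_{\pi_{\mathrm S}}$, which is admissible.*

PROOF. We have $\gamma=d/2$ for $\pi_{\mathrm J}$ and $\gamma=1$ for $\pi_{\mathrm S}$. Apply Theorems 2 and 3. □

**4. Asymptotic remarks and discussion.** Nothing in this section is needed for the proofs above.

4.1. *Asymptotics with the shape fixed.* Suppose that we approximate $\Pi_{\gamma,0}$ by $\Pi_{\gamma,\delta}$, changing only the rate. Under $p_{\gamma,\delta}(y|x)$ the mean of $k$ is $b(s+\gamma)/(1+\delta)$. Using this in (3), we find that the excess Bayes risk of $p_{\gamma,0}$ is exactly

$$\frac{\Gamma(\gamma+1)}{\delta^{\gamma+1}}\left\{(1+\delta)\log(1+\delta)-(1+b+\delta)\log\left(1+\frac{\delta}{1+b}\right)\right\}.$$

As $\delta\to0$, this is asymptotic to

$$\frac{b\,\Gamma(\gamma+1)}{2(1+b)}\,\delta^{1-\gamma}.$$

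It vanishes in the limit for $\gamma<1$, but has a positive limit for $\gamma=1$.

The bound (5) shows how the shape removes this obstruction. At $\gamma=1$, lowering the shape by $\varepsilon$ turns the constant into a term of order $\delta^\varepsilon$. The price is a term of order $\varepsilon^2\sum_{s\ge1}s^{-1-\varepsilon}$, which is only of order $\varepsilon$.

4.2. *Comparison with earlier arguments.* Conjugate approximating priors are the textbook way to apply Blyth's method [Berger (1985)]. The comparison (4) and the final step of the proof of Theorem 2 are a discrete version of its convex-loss form; see Brown, George and Xu (2008) and Komaki (2021). Bounding an excess Bayes risk by a distance between posteriors is an idea found in Eaton (1992). Small negative powers are also familiar substitutes for logarithmic cutoffs in potential theory.

What is added here is the observation that the power $\mu^{-\varepsilon}$ preserves conjugacy. Together with data processing, this reduces the entire theorem to Lemma 1 and three elementary integrals.

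Recent admissibility proofs for gamma observables take other routes. Komaki (2026) combines log-normal priors with an integral representation of the risk. Li and Komaki (2026) combine logarithmic cutoffs with an energy bound. The latter paper also proves dominance by conditioning on the combined observation and applying Jensen's inequality. Our proof of Theorem 3 follows the same pattern, with Lemma 2 in the role of their superharmonicity condition. In Komaki (2004), dominance is proved by differentiating a Poisson expectation of log-gamma functions.

Finally, the proof of Theorem 2 makes no use of (3), and it uses the Dirichlet factor only through the product form of the posterior and the positivity of (2). It therefore applies to $\mu^{\gamma-1}d\mu\,\nu(dw)$ for $0<\gamma\le1$ and any probability measure $\nu$ on the open simplex. One only replaces $\mathrm{Di}_{\beta+x}$ by the distribution proportional to $\prod_iw_i^{x_i}\,\nu(dw)$.

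## APPENDIX

PROOF OF LEMMA 1. Put $t=s+\kappa$ and $\psi=(\log\Gamma)'$. The logarithm of the ratio of the two gamma densities at $\mu$ is

$$t\log(1+\delta)+\log\Gamma(t+\varepsilon)-\log\Gamma(t)-\varepsilon\log\mu-\delta\mu .$$

Under $\mathrm{Ga}(t,1+\delta)$, the mean of $\mu$ is $t/(1+\delta)$ and the mean of $\log\mu$ is $\psi(t)-\log(1+\delta)$. The divergence thus equals

$$\left\{(t+\varepsilon)\log(1+\delta)-\frac{t\delta}{1+\delta}\right\}+\{\log\Gamma(t+\varepsilon)-\log\Gamma(t)-\varepsilon\psi(t)\}.$$

Since $\log(1+\delta)\le\delta$, the first term is at most $\varepsilon\delta+\delta^2t/(1+\delta)$. Since $\psi'(u)=\sum_{j\ge0}(u+j)^{-2}$ is decreasing, Taylor's formula bounds the second term by $\varepsilon^2\psi'(t)/2$. Finally, $j+\kappa\ge\kappa(j+1)$ and $j+2\le 2(j+1)$ give

$$\psi'(t)=\sum_{j\ge s}\frac1{(j+\kappa)^2}\le\frac{2}{\kappa^2}\sum_{j\ge s}\frac1{(j+1)(j+2)}=\frac{2}{\kappa^2(s+1)}.\qquad\square$$

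PROOF OF LEMMA 2. Let $f(u)=u^{n+\gamma-1}$. The sum is $\sum_{k=0}^nf^{(k)}(\theta)(1-\theta)^k/k!$, the Taylor polynomial of $f$ about $\theta$ evaluated at $1$. Because $\gamma>1$, the derivative $f^{(n+1)}$ is positive on $[\theta,1]$. The remainder is therefore positive, and the sum is less than $f(1)=1$. □
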